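# Hierarchical Bayesian models in the continuum limit: a sharp threshold for sparse recovery from few noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditionally Gaussian hierarchical priors when first the mesh size and then the noise level tend to zero, the number $m$ of data being fixed. For a fixed exponent $r$, independent generalized gamma hyperpriors have three kinds of nonzero limits: white noise, stable noise, and a family of atomic random measures with an index $\lambda>0$. Assume that the forward kernel is real analytic with linearly independent components, and that $m>k(d+1)$. For almost every identifiable source of $k$ signed spikes in dimension $d$, we prove that the posterior of the third family concentrates on the source if and only if $m\ge k(d+1)+\lambda$. No separation of the spikes is required. Under strict inequality we also find the limit of the rescaled posterior. In the same setting, white and stable noise priors of fixed scale never give concentration, while the horseshoe prior with its random global scale does so exactly when $m\ge k(d+2)+1$. For $0<r\le1$, the scaling that produces the third family also gives subsequential convergence of the maximum a posteriori estimates, defined in non-centered coordinates.

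---

Conditionally Gaussian priors with random variances are a standard way of expressing that an unknown is sparse. Calvetti, Pragliola, Somersalo and Strang [2] analyzed the case of generalized gamma variances, concentrating on the maximum a posteriori (MAP) estimate and its computation by the iterative alternating sequential (IAS) algorithm. They left open how the model should be extended to infinite dimensions, and what sparsity would mean there.

There are two known difficulties. The first is that a prior can lose its character as the mesh is refined. For the total variation prior, the MAP estimate and the posterior converge under different scalings, and the limiting posterior is Gaussian [14]; see [11] for a hierarchical model and [13] for a remedy based on wavelets. The second is that a sparse MAP estimate need not come from a sparse posterior. Error bounds for the MAP estimate are available under restricted strong convexity [19], but the posterior samples computed in [3] are often not compressible.

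Non-Gaussian limits are provided by Lévy noises, whose use as priors and relation to shrinkage are well established [6, 15, 17, 23]. In particular, gamma variances with shape parameter of order $1/n$ appear in [6]. Posterior contraction for such priors has been proved when the number of data grows [16]. With a fixed number of data the problem remains underdetermined even without noise, and a Gaussian posterior does not contract at all [20]. Convex methods recover spikes in this regime under positivity or separation conditions [4, 9].

This work determines when the posterior itself recovers a sparse source from finitely many data. The answer depends on one number $\lambda$: under the prior, all but $k$ spikes are smaller than $\varepsilon$ with probability about $\varepsilon^\lambda$. A sparse explanation of the data to accuracy $\sigma$ then has prior mass about $\sigma^{k(d+1)+\lambda}$, and the non-sparse explanations have mass about $\sigma^m$. The main task is to show that the infinitely many intermediate explanations, with split or mutually cancelling spikes at all scales, do not alter this comparison. We do so for analytic kernels and almost every identifiable source. Related comparisons of exponents occur for overfitted mixtures [18] and in analog compression [24]. To our knowledge, the threshold and the limit law obtained here are new.

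Section 1 describes the continuum limits, and Section 2 treats the MAP estimate. The index $\lambda$ is introduced in Section 3, and Section 4 contains the main estimate for the marginal likelihood. The threshold is proved in Section 5 and the limit law in Section 6. Section 7 gives examples.

## 1. Hierarchical models under mesh refinement

Let $\Omega=[0,1]^d$, and consider the observation model

$$b=\mathsf Ax+\sigma e,\qquad \mathsf Ax=\int_\Omega a(s)\,x(ds),\qquad e\sim\mathcal N(0,\mathsf I_m).\tag{1}$$

Throughout, *$a:\Omega\to\mathbb R^m$ is real analytic in a neighborhood of $\Omega$, and its components are linearly independent on $\Omega$.* The variable $s$ may be the position of a source, the position of a jump in a one-dimensional signal, or the parameter of a dictionary element. A positive analytic sensitivity weight can be absorbed in $a$.

Divide $\Omega$ into $n$ equal cubes with centers $s_j^n$. The discrete prior is

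$$X_n=\sum_{j=1}^n x_j\delta_{s^n_j},\qquad x_j\mid\theta_j\sim\mathcal N(0,\theta_j),\qquad \theta_j\sim\pi_n,\tag{2}$$

with independent pairs $(x_j,\theta_j)$. We write $X_n(f)=\int f\,dX_n$. The first result is a form of the classical limit theorem for triangular arrays.

**Theorem 1.1.** *Assume that $X_n(1)$ converges in law. Then the finite dimensional distributions of $X_n(f)$, $f\in C(\Omega)$, converge to those of*

$$X(f)=\sqrt{\theta_0}\,B(f)+\sum_{i\ge1}\sqrt{\theta_i}\,w_if(s_i).\tag{3}$$

*Here $\theta_0\ge0$ is a constant, $B$ is white noise, the $w_i$ are standard normal, and the $s_i$ are uniform on $\Omega$. The numbers $\theta_1\ge\theta_2\ge\dots$ are the points of a Poisson process on $(0,\infty)$, padded with zeros if necessary, whose intensity $\nu$ satisfies $\int\min(1,\theta)\,\nu(d\theta)<\infty$. The Poisson process, $B$, and all $w_i$ and $s_i$ are independent. For every $b$ and $\sigma>0$, the posteriors converge in the same sense.*

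*Proof:* The characteristic function of $X_n(1)$ at $t$ is the Laplace transform of the total variance $\sum_j\theta_j$ at $t^2/2$. Hence the total variance converges in law. By [12, Chapter 15],

$$\psi_n(t)=-n\log\int e^{-t\theta}\pi_n(d\theta)\ \longrightarrow\ \psi(t)=\theta_0t+\int(1-e^{-t\theta})\,\nu(d\theta)$$

locally uniformly, where

$$n\pi_n\to\nu\ \text{ vaguely on }(0,\infty),\qquad \theta_0=\lim_{\delta\to0}\limsup_n\ n\int_0^\delta\theta\,\pi_n(d\theta).\tag{4}$$

Therefore

$$\mathsf E\,e^{iX_n(f)}=\exp\Big(-\frac1n\sum_j\psi_n\big(f(s^n_j)^2/2\big)\Big)\to\exp\Big(-\int_\Omega\psi(f^2/2)\,ds\Big)=\mathsf E\,e^{iX(f)}.$$

Linearity gives joint convergence. The posteriors converge because the likelihood is a positive, bounded and continuous function of $\mathsf AX_n$. □

### 1.1. Generalized gamma hyperpriors

Fix $r\ne0$, and let $\pi_n$ have the density

$$\frac{|r|}{\Gamma(\beta_n)}\,\frac1\theta\Big(\frac\theta{\vartheta_n}\Big)^{r\beta_n}\exp\Big(-\Big(\frac\theta{\vartheta_n}\Big)^r\Big).$$

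**Theorem 1.2.** *For arbitrary sequences $\beta_n,\vartheta_n>0$, every nonzero limit (3) is one of the following.*

*(a) White noise: $\theta_0>0$ and $\nu=0$.*

*(b) Stable noise: $r<0$, $\theta_0=0$ and $\nu(d\theta)=c\,\theta^{-1-\mu/2}d\theta$, with $0<\mu<2$.*

*(c) Generalized gamma noise: $r>0$, $\theta_0=0$ and*

$$\nu(d\theta)=\frac\lambda2\,e^{-(\theta/\vartheta)^r}\frac{d\theta}\theta,\qquad 0<\lambda,\vartheta<\infty.\tag{5}$$

*Case (c) occurs exactly when $2nr\beta_n\to\lambda$ and $\vartheta_n\to\vartheta$. In that case the posterior means of $X_n(f)$ also converge.*

*Proof:* We pass to subsequences freely. Suppose that $r>0$ and $n\beta_n\to\infty$, or that $r<0$ and $|r|\beta_n\ge3$. Then

$$\frac{\operatorname{Var}\sum_j\theta_j}{(\mathsf E\sum_j\theta_j)^2}\le\frac{\Gamma(\beta_n)\Gamma(\beta_n+2/r)}{n\,\Gamma(\beta_n+1/r)^2}\le\frac Cn\Big(1+\frac1{\beta_n}\Big)\to0 .$$

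The limiting total variance is deterministic, which is case (a).

If $r>0$ and $n\beta_n$ is bounded, the density of $n\pi_n$ is at most $Cn\beta_n/\theta$, so $\theta_0=0$ by (4). If $n\beta_n\to0$ or $\vartheta_n\to0$, the limit vanishes. Otherwise $n\pi_n((\vartheta_n,\infty))$ is bounded away from zero, and tightness excludes $\vartheta_n\to\infty$. This leaves (5), which determines $\lambda$ and $\vartheta$. The converse follows by dominated convergence. Since $n\mathsf E\theta_j$ is bounded, $X_n(f)$ is bounded in $L^2$, and the posterior means converge.

Finally, let $r<0$ and $|r|\beta_n\to\mu/2<\infty$. Each $\theta_j$ tends to zero in probability, which forces $\vartheta_n\to0$. The exponential factor in the density then tends to one, and $\nu=c\,\theta^{-1-\mu/2}d\theta$. If $c>0$, integrability requires $0<\mu<2$, and (4) gives $\theta_0=0$. □

In particular, the range $r>0$, $r\beta\ge3/2$ considered in [2] has only Gaussian limits.

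## 2. The MAP estimate

In case (c) we have $r\beta_n<3/2$ for large $n$, so the posterior density of $(x,\theta)$ is unbounded. A mode, however, depends on the coordinates. Let $\vartheta_n=1$, and use $\log\theta_j$ together with the non-centered variables $x_j/\sqrt{\theta_j}$; a related change of variables is used for sampling in [3]. Up to a constant, the negative logarithm of the posterior density becomes

$$\frac{\|\mathsf Ax-b\|^2}{2\sigma^2}+\sum_{j=1}^n\Big(\frac{x_j^2}{2\theta_j}+\theta_j^r-\eta\log\theta_j\Big),\qquad\eta=r\beta_n.\tag{6}$$

This is the IAS objective of [2], with $r\beta$ in place of $r\beta-3/2$. The algorithm therefore applies unchanged.

**Theorem 2.1.** *Let $0<r\le1$ and $\eta=\lambda/(2n)$. The measures $\sum_jx_j\delta_{s_j^n}$ formed from global minimizers of (6) are bounded in total variation. Each of their weak-star cluster points minimizes $\|\mathsf Ax-b\|^2/(2\sigma^2)+\mathcal P(x)$, where*

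$$\mathcal P(x)=\sup_{f\in C(\Omega),\ |f|<\sqrt2}\Big\{x(f)+\frac\lambda2\int_\Omega\log\big(1-f^2/2\big)\,ds\Big\}\qquad\text{if }r=1,$$

$$\mathcal P\Big(\sum_i\alpha_i\delta_{s_i}\Big)=C_r\sum_i|\alpha_i|^p,\quad p=\frac{2r}{r+1},\quad C_r=\frac{r+1}{(2r)^{r/(r+1)}}\qquad\text{if }r<1.$$

*In the second formula the $s_i$ are distinct, and $\mathcal P=\infty$ on measures that are not purely atomic.*

*Proof:* Let $\Pi_\eta(x_j)\ge0$ be the minimum over $\theta_j$ of the summand in (6), normalized by $\Pi_\eta(0)=0$, and put $\mathcal P_n=\sum_j\Pi_\eta(x_j)$. The data term is weak-star continuous. It suffices to prove that $\mathcal P_n$ is equicoercive and $\Gamma$-converges to $\mathcal P$.

For $r=1$, the function $\Pi_\eta$ is convex. Maximizing first over $x_j$ and then over $\theta_j$ shows that its Legendre transform is $-\eta\log(1-f^2/2)$. Thus

$$\mathcal P_n(x)=\sup_{|f_j|<\sqrt2}\ \sum_j\big(f_jx_j+\eta\log(1-f_j^2/2)\big).$$

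The choice $f_j=\operatorname{sign}x_j$ gives equicoercivity, and $f_j=f(s^n_j)$ gives the lower limit inequality. Given a measure $x$, let $x_j$ be its mass in the $j$th cube. Then $\mathcal P_n$ is the supremum in the definition of $\mathcal P(x)$, taken over step functions. These can be approximated in $L^1(|x|+ds)$ by continuous functions with the same bound, so $\mathcal P_n\le\mathcal P(x)$.

For $r<1$, scaling gives $\Pi_\eta(z)=\eta\,\Pi_1(\eta^{-1/p}z)$, and $\Pi_1(z)/|z|^p\to C_r$ as $|z|\to\infty$ [2, Section 3.2]. Hence for each $\delta>0$ there is a $K$ such that $\Pi_\eta(z)\ge(1-\delta)C_r|z|^p$ when $|z|\ge K\eta^{1/p}$. The smaller entries have total mass at most $Kn\eta^{1/p}\to0$.

If $\mathcal P_n$ is bounded, the larger entries are bounded in $\ell^p$, so after ordering by size they have uniformly small $\ell^1$ tails. Along a subsequence their amplitudes and positions converge. Fatou's lemma and the subadditivity of $|z|^p$ give the lower limit inequality. A recovery sequence is obtained by truncating to finitely many atoms and moving them to the grid. □

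Functionals of these two forms are familiar from [10] and [1], respectively. The point of Theorem 2.1 is that one scaling gives both a limit for the MAP estimates and a non-Gaussian limit for the posterior.

## 3. The sparsity index

Fix $k\ge1$, and set

$$\kappa=k(d+1),\qquad g=m-\kappa .$$

We assume from now on that $g\ge1$. Let $\Lambda(\varepsilon)=\nu((\varepsilon^2,\infty))$.

**Definition 3.1.** A nonzero prior (3) is of *type I with index* $\lambda\in[0,\infty]$ if $\theta_0=0$ and $\Lambda(\varepsilon)/\log(1/\varepsilon)\to\lambda$ as $\varepsilon\to0$, or if $\theta_0>0$ and $\lambda=\infty$.

A prior is of *type II* if it is the stable noise with $\Lambda(\varepsilon)=\varepsilon^{-\mu}$, $0<\mu<2$, multiplied by an independent scale $\tau>0$ whose density near zero lies between two positive multiples of $t^{\beta_0-1}$, $\beta_0>0$. Its index is $\lambda=\mu k+\beta_0$. We absorb $\tau^2$ in the variances $\theta_i$.

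Generalized gamma noise has the index $\lambda$ appearing in (5). White and stable noise have infinite index. The horseshoe prior [7] has variances $(\pi\tau\zeta_j/2n)^2$, with independent standard half-Cauchy variables $\tau,\zeta_j$. Applying Theorem 1.1 conditionally on $\tau$ shows that its limit is of type II, with $\mu=\beta_0=1$.

Write $T_j=\sum_{i>j}\theta_i$ and $W=\min(1,T_{k-1})$. The notation $\mathcal O(\varepsilon^\infty)$ means $\mathcal O(\varepsilon^q)$ for every $q$. Constants $c,C$ never depend on $\varepsilon$, $\sigma$, or the values of the variances.

**Lemma 3.2.** *Let the prior be of type I or II, with $\theta_0=0$.*

*(i) If $N>k$, and $\lambda'=0$ or $0<\lambda'<\lambda$, then $\mathsf E\{W^m;\ \theta_N\le\varepsilon^2\}\le C\varepsilon^{\lambda'}$ for all $\varepsilon>0$.*

*(ii) If $\lambda<\infty$ and $\delta>0$, then $\mathsf P\{\theta_{k+1}\le\varepsilon^2,\ T_k>\varepsilon^{2-\delta}\}=\mathcal O(\varepsilon^\infty)$.*

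*(iii) If $\lambda<\infty$, there is a compact interval $I\subset(0,\infty)$ with $\mathsf P\{\theta_1,\dots,\theta_k\in I,\ T_k\le\varepsilon^2\}\ge\varepsilon^{\lambda+o(1)}$.*

*(iv) For generalized gamma noise and for type II priors, there is a $C_0$ such that for small $\varepsilon$ the event*

$$D_\varepsilon=\{\theta_1,\dots,\theta_k\in I,\quad \varepsilon^2\ge\theta_{k+1}\ge\theta_{k+m}>\varepsilon^2/4,\quad T_k\le C_0\varepsilon^2\}$$

*has probability at least $c\,\varepsilon^\lambda$.*

*Proof:* Let $U_\varepsilon$ be the sum of the variances not exceeding $\varepsilon^2$. Given the intensity, it is independent of the larger variances.

For type I, we have $\mathsf P\{\theta_N\le\varepsilon^2\}\le C(1+\Lambda(\varepsilon))^Ne^{-\Lambda(\varepsilon)}$, which gives (i). If $\lambda<\infty$, the $j$th cumulant of $U_\varepsilon$ is at most

$$\int_0^\varepsilon2jt^{2j-1}\Lambda(t)\,dt\le C_j\varepsilon^{2j}\log(1/\varepsilon).$$

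Hence $\mathsf EU_\varepsilon^j\le C_j(\varepsilon^2\log(1/\varepsilon))^j$, which gives (ii).

Choose $I$ with $\nu(I)>0$. For small $t$, the probability that exactly $k$ points exceed $t^2$, all of them in $I$, is $\nu(I)^ke^{-\Lambda(t)}/k!$. Taking $t=\varepsilon^{1+\delta}$, with $\delta$ arbitrarily small, proves (iii). For (5), the same probability with $t=\varepsilon$ is at least $c\varepsilon^\lambda$. Independently, with probability bounded below, exactly $m$ points lie in $(\varepsilon^2/4,\varepsilon^2]$ and $U_{\varepsilon/2}\le C\varepsilon^2$. This proves (iv).

For type II, condition on $\tau$. The number of points above $\varepsilon^2$ is Poisson with mean $\Lambda_\tau=(\tau/\varepsilon)^\mu$, and each of them exceeds $t^2\ge\varepsilon^2$ independently with probability $(\varepsilon/t)^\mu$. The cumulants now give $\mathsf E\{U_\varepsilon^j\mid\tau\}\le C_j(1+\Lambda_\tau)^j\varepsilon^{2j}$. The conditional probability in (ii) is thus at most

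$$C_j(1+\Lambda_\tau)^{k+j}e^{-\Lambda_\tau}\varepsilon^{j\delta}\le C_j'\varepsilon^{j\delta}.$$

If fewer than $N$ points exceed $\varepsilon^2$, then $T_{k-1}\le N\theta_k1_{\{\theta_k>\varepsilon^2\}}+U_\varepsilon$, and $\theta_k>t^2$ with probability at most $C(\varepsilon/t)^{\mu k}$. Since $2m>\mu k$, for $\varepsilon\le1$ we obtain

$$\mathsf E\{W^m;\ \theta_N\le\varepsilon^2\mid\tau\}\le C\varepsilon^{\mu k}(1+\Lambda_\tau)^{N+m}e^{-\Lambda_\tau}.$$

Averaging over $\tau$ contributes a factor $C\varepsilon^{\beta_0}$, proving (i). For (iv), restrict to $\varepsilon\le\tau\le2\varepsilon$, which has probability at least $c\varepsilon^{\beta_0}$, and repeat the construction above. The $k$ points in $I$ now have probability at least $c\varepsilon^{\mu k}$. Finally, (iv) implies (iii). □

## 4. The marginal likelihood: a closer look

A source with $k$ spikes is described by $\omega=(\alpha,s)\in\mathbb R^k\times\Omega^k$. Write

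$$x_\omega=\sum_{i=1}^k\alpha_i\delta_{s_i},\qquad F(\omega)=\mathsf Ax_\omega,$$

and let $\operatorname{dist}(\omega',\omega)$ be the Euclidean distance minimized over relabelings of the spikes. We call $\omega$ *identifiable* if $F(\omega')=F(\omega)$ implies $\operatorname{dist}(\omega',\omega)=0$. Without this property the source parameters cannot be determined, even from exact data and with $k$ known. It implies that all amplitudes are nonzero.

We call $\omega$ *regular* if, in addition, its positions are interior, $F'(\omega)$ has rank $\kappa$, and

$$\min\{1,\operatorname{dist}(\omega',\omega)\}\le C_\omega\|F(\omega')-F(\omega)\|\quad\text{for all }\omega'.\tag{7}$$

**Lemma 4.1.** *Almost every identifiable $\omega$ is regular.*

*Proof:* By analyticity, $F'$ attains its maximal rank on an open set of full measure. If this rank is less than $\kappa$, the fibers through that set contain curves, and almost no $\omega$ is identifiable. We may therefore assume that the rank is $\kappa$.

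Let $E$ be the set of finite limits of $F$ along sequences with $\|\alpha\|\to\infty$. We use the following facts about globally subanalytic sets [22]: they are finite unions of $C^1$ manifolds, their projections are globally subanalytic of no larger dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$.

After the substitution $\alpha\mapsto\alpha/(1+\|\alpha\|)$, the graph of $F$ is such a set $S$, of dimension $\kappa$, and $E$ lies in a projection of $\overline S\setminus S$. Hence $E$ has zero $\kappa$-dimensional measure, and $F(\omega)\notin E$ for almost every $\omega$. If such an $\omega$ is identifiable, any sequence with $F(\omega_l)\to F(\omega)$ is bounded and satisfies $\operatorname{dist}(\omega_l,\omega)\to0$. Together with the rank condition, this gives (7). □

We will use the sublevel estimate

$$\operatorname{meas}\{|h|<t\}\le Ct^{c},\tag{8}$$

valid on a closed cube for any function $h\not\equiv0$ analytic near it. Indeed, near each point some directional derivative of $h$ of finite order is bounded away from zero, and the one-dimensional van der Corput sublevel bound applies [5].

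In the next two lemmas, we assume that $F'$ has rank $\kappa<m$ at some point. Further, $V\subset\mathbb R^\kappa$ is a closed ball, $y:V\to\mathbb R^m$ is bi-Lipschitz, and $M=y(V)$. We also allow $k=0$, in which case $V$ is a point of unit mass. The first lemma says that $k+1$ spikes are unlikely to produce data near $M$, regardless of their relative sizes and of the remaining spikes.

**Lemma 4.2.** *There is a $\gamma_0\in(0,1/2]$ such that, for all $\theta_1,\dots,\theta_{k+1}\ge u^2>0$, $z\in\mathbb R^m$, $\varepsilon>0$ and $0\le\gamma\le\gamma_0$,*

$$\mathsf P\Big\{\operatorname{dist}\Big(z+\sum_{i=1}^{k+1}\sqrt{\theta_i}\,w_ia(s_i),\ M\Big)\le\varepsilon\Big\}\le C\Big(\frac\varepsilon u\Big)^\gamma .$$

*Proof:* We may assume that $\delta=(\varepsilon/u)^{1/(2\kappa+5)}$ is small. Let $\mathsf H$ be the Jacobian of $\sum_{i\le k+1}w_ia(s_i)$ with respect to all $(w_i,s_i)$. Its first $k$ blocks have rank $\kappa$ at some point. Since the vectors $a(s)$ span $\mathbb R^m$, we can choose $a(s_{k+1})$ outside their range. Thus some minor $\Delta$ of order $\kappa+1$ is not identically zero.

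This minor is a monomial in $w$ times an analytic function of $s$. The $(\kappa+1)$th singular value of $\mathsf H$ is at least $|\Delta|/\|\mathsf H\|^\kappa$, and $\|\mathsf H\|\le C(1+\|w\|)$. By (8), outside an event of probability $C\delta^c$, this singular value is at least $\delta$ and $\|w\|\le1/\delta$. Call such points good.

Tile the domain $\mathbb R\times\Omega$ of $(w_i,s_i)$ by cubes of side $\ell_i$, where $1/\ell_i$ is an integer and

$$\tfrac12u\delta^3\le\sqrt{\theta_i}\,\ell_i\le u\delta^3 .$$

Consider a product of such cubes containing a good point. The probability density varies on it by a bounded factor. Rescale the product to the unit cube, and let $\Phi$ be the sum in the statement as a function of the new variable. Then

$$\|\Phi'\|\le Cu\delta^2,\qquad \|\Phi'(q)-\Phi'(q')\|\le Cu\delta^5,$$

and at the good point $\Phi'$ has $\kappa+1$ singular values of size at least $u\delta^4/2$. On every slice of the cube parallel to the corresponding right singular subspace, it follows that

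$$\|\Phi(q)-\Phi(q')\|\ge\tfrac14u\delta^4\|q-q'\|.$$

The image of $z+\Phi$ has diameter at most $Cu\delta^2$. Since $y$ is bi-Lipschitz, the part of this image within $\varepsilon$ of $M$ is covered by $C(u\delta^2/\varepsilon)^\kappa$ balls of radius $2\varepsilon$. The preimage of each ball in a slice has measure at most $C(\varepsilon/(u\delta^4))^{\kappa+1}$. Integrating over the slices bounds the conditional probability by

$$C(\varepsilon/u)\,\delta^{-2\kappa-4}=C\delta .$$

The total probability is at most $C\delta^c+C\delta$, proving the claim. □

Let $\varphi(\,\cdot\,;\Sigma)$ be the density of $\mathcal N(0,\Sigma)$. Given the variance measure $\Theta=\theta_0\,ds+\sum_i\theta_i\delta_{s_i}$, the vector $\mathsf AX$ is centered Gaussian with covariance

$$\mathsf G=\int_\Omega aa^{\mathsf T}d\Theta .$$

**Lemma 4.3.** *Let $\theta_0=0$. There is an $N>k+1$ such that, for every fixed nonincreasing summable sequence of variances with $\theta_{k+1}>0$, every $\sigma\ge0$ and $0\le\gamma\le\gamma_0$,*

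$$\int_V\mathsf E\sup_{t>\sigma}\varphi\big(y(\omega);\mathsf G+t^2\mathsf I\big)\,d\omega\le C\,\big(\sigma+\sqrt{\theta_N}\big)^{\gamma-g}\,\theta_{k+1}^{-\gamma/2},$$

*the expectation being over the positions $s_i$.*

*Proof:* We may assume that $\sigma+\theta_N>0$. Let $\rho^2$ be the smallest eigenvalue of $\sum_{i=k+2}^Na(s_i)a(s_i)^{\mathsf T}$. The determinant of $m$ vectors $a(s_i)$ is analytic and not identically zero. Applying (8) to disjoint groups of $m$ indices, we can choose $N$ so that $\mathsf E\rho^{-m}<\infty$.

We have $\mathsf G\succeq\theta_N\rho^2\mathsf I$. Put $t_l=2^l\max(\sigma,\rho\sqrt{\theta_N})$ for $l\ge0$. If $t>\sigma$ and $l$ is the first index with $t\le t_l$, then

$$\mathsf G+t^2\mathsf I\preceq\mathsf G+t_l^2\mathsf I\preceq4(\mathsf G+t^2\mathsf I).$$

The supremum is therefore at most $2^m\sum_l\varphi(y(\omega);\mathsf G+t_l^2\mathsf I)$.

The $l$th term is the conditional expectation of $\varphi(y(\omega)-\mathsf AX;t_l^2\mathsf I)$ given $\Theta$. The preimage under $y$ of a ball of radius $t$ has measure at most $Ct^\kappa$, so

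$$\int_V\varphi\big(y(\omega)-\mathsf AX;t_l^2\mathsf I\big)\,d\omega\le Ct_l^{-g}\exp\Big(-\frac{\operatorname{dist}(\mathsf AX,M)^2}{4t_l^2}\Big).$$

Condition on $(w_i,s_i)$ for $i>k+1$, which fixes $t_l$. By Lemma 4.2, the expectation of the right side is at most $Ct_l^{\gamma-g}\theta_{k+1}^{-\gamma/2}$. Since $\gamma<g$, we can sum over $l$. The result follows from $t_0\ge\frac12\min(1,\rho)(\sigma+\sqrt{\theta_N})$ and the moment bound on $\rho$. □

## 5. The recovery threshold

Split $X$ into the $k$ spikes of largest variance and a remainder,

$$X=x_{\omega_X}+R,\qquad\omega_X=(\sqrt{\theta_i}\,w_i,\ s_i)_{i\le k}.$$

Let $\mathsf P_\sigma$ be the posterior in model (1) for the data $b_\sigma=F(\omega)+\sigma e$. The results hold for each fixed $e$, and hence almost surely for Gaussian $e$.

**Theorem 5.1.** *Let $a$ be analytic with linearly independent components, let $m>\kappa=k(d+1)$, and let the prior be of type I or II with index $\lambda$. For almost every identifiable $\omega$, the following hold as $\sigma\to0$, for all $e\in\mathbb R^m$, $f\in C(\Omega)$ and $\delta>0$.*

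*(a) If $m>\kappa+\lambda$, then*

$$\mathsf P_\sigma\big\{\operatorname{dist}(\omega_X,\omega)+|R(f)|+\sqrt{\theta_{k+1}}\le\sigma^{1-\delta}\big\}\to1 .$$

*(b) If $m<\kappa+\lambda$, the posterior of $\Theta$ converges in total variation to a law equivalent to its prior. Unless $f$ is a linear combination of the components of $a$, the posterior of $X(f)$ converges weakly to a law with a density.*

*(c) If $m=\kappa+\lambda$, and the prior is generalized gamma noise or of type II, then*

$$\mathsf P_\sigma\{\operatorname{dist}(\omega_X,\omega)+|R(f)|\le\delta\}\to1 .$$

Thus in cases (a) and (c), every $X(f)$ concentrates at $x_\omega(f)$. In case (b), this happens only for the functionals that were measured.

*Proof:* By Lemma 4.1 we may assume that $\omega$ is regular. The regular points are covered by countably many balls on which $F$ is bi-Lipschitz. Fix one such ball $V$, and take $y=F/2$ in Lemma 4.3. For $\sigma\le1$, write

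$$\Sigma=\mathsf G+\sigma^2\mathsf I,\qquad L_\sigma=\varphi(b_\sigma;\Sigma),\qquad Z_\sigma=\mathsf EL_\sigma,\qquad Q=b_\sigma^{\mathsf T}\Sigma^{-1}b_\sigma .$$

The posterior density of $\Theta$ relative to its prior is $L_\sigma/Z_\sigma$. We start with two bounds for the case $\theta_0=0$.

*Upper bound.* Let $Q_0=F(\omega)^{\mathsf T}\Sigma^{-1}F(\omega)$. Since $|\sqrt Q-\sqrt{Q_0}|\le\|e\|$,

$$(1+\sqrt Q)\,e^{-Q/2}\le C(1+Q_0)^{-m}e^{-Q_0/8}.$$

By (7), $F(\omega)$ is at distance at least $c$ from the span of any $k-1$ vectors $a(s_i)$. There is therefore a unit vector $\xi$, orthogonal to the vectors $a(s_i)$ of the first $k-1$ spikes of $X$, with $\xi^{\mathsf T}F(\omega)\ge c$. It follows that

$$Q_0\ge\frac{(\xi^{\mathsf T}F(\omega))^2}{\xi^{\mathsf T}\Sigma\xi}\ge\frac c{T_{k-1}+\sigma^2}.$$

Using also $\sigma^{2m}\varphi(\,\cdot\,;\Sigma)\le1$, we obtain

$$(1+\sqrt Q)\,L_\sigma\le C+C\,W^m\varphi\big(y(\omega);\mathsf G+\sigma^2\mathsf I\big).\tag{9}$$

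*Lower bound.* Let $\mathsf G_R=\sum_{i>k}\theta_ia(s_i)a(s_i)^{\mathsf T}$, so that

$$Z_\sigma=\mathsf E\,\varphi\big(b_\sigma-F(\omega_X);\mathsf G_R+\sigma^2\mathsf I\big).$$

Let $\varepsilon\ge\sigma$ be small. Suppose that $D$ is an event, determined by the variances and the positions $s_i$ with $i>k$, on which $\theta_1,\dots,\theta_k\in I$ and $c\varepsilon^2\mathsf I\preceq\mathsf G_R+\sigma^2\mathsf I\preceq C\varepsilon^2\mathsf I$. Given these variables, $\|\omega_X-\omega\|\le\varepsilon$ has probability at least $c\varepsilon^\kappa$, and the density above is then at least $c\varepsilon^{-m}$. Hence the contribution of $D$ to $Z_\sigma$ is at least

$$c\,\varepsilon^{-g}\,\mathsf P(D).\tag{10}$$

*(a)* Here $\lambda<g$, and we may take $\delta$ small. Lemma 3.2(iii) and (10), with $\varepsilon=\sigma$, give

$$Z_\sigma\ge\sigma^{\lambda-g+o(1)}\to\infty.\tag{11}$$

Choose $0<\gamma\le\gamma_0$ with $\lambda+\gamma<g$, and let $\lambda'=\max(0,\lambda-\gamma\delta/2)$. Define

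$$K_\sigma(\omega)=\mathsf E\Big\{W^m\sup_{t>\sigma}\varphi\big(y(\omega);\mathsf G+t^2\mathsf I\big);\ \sqrt{\theta_{k+1}}>\sigma^{1-\delta}\Big\}.$$

Apply Lemma 4.3, and then Lemma 3.2(i) on dyadic ranges of $\theta_N$. This gives

$$\int_VK_\sigma\,d\omega\le C\sigma^{-\gamma(1-\delta)}\,\mathsf E\big\{W^m(\sigma+\sqrt{\theta_N})^{\gamma-g}\big\}\le C\sigma^{\lambda'-g+\gamma\delta}\le C\sigma^{\lambda-g+\gamma\delta/2}.$$

By the Borel–Cantelli lemma, for almost every $\omega\in V$ we have $K_\sigma(\omega)=\mathcal O(\sigma^{\lambda-g+\gamma\delta/4})$ along $\sigma=2^{-l}$. For $2^{-l}<\sigma\le2^{1-l}$, inequality (9) shows that

$$\mathsf P_\sigma\{\sqrt{\theta_{k+1}}>\sigma^{1-\delta}\}\le C\,\frac{1+K_{2^{-l}}(\omega)}{Z_\sigma},$$

which tends to zero by (11).

The posterior density of $(\Theta,X)$ relative to its prior is $\varphi(b_\sigma-\mathsf AX;\sigma^2\mathsf I)/Z_\sigma\le\sigma^{-m}$ for small $\sigma$. Events of prior probability $\mathcal O(\sigma^\infty)$ are therefore negligible, and so is the event $\|b_\sigma-\mathsf AX\|>\sigma^{1-2\delta}$. By Lemma 3.2(ii), we may assume that $T_k\le\sigma^{2-3\delta}$. Gaussian tail bounds then allow us to assume that $|R(f)|+\|\mathsf AR\|\le\sigma^{1-2\delta}$. Consequently $\|F(\omega_X)-F(\omega)\|\le C\sigma^{1-2\delta}$, and (7) applies. Letting $\delta$ run through a sequence tending to zero proves (a).

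*(b)* Here $\lambda>g$, so $\theta_0>0$ or there are infinitely many spikes. Almost surely, $\Theta$ has full support and $\mathsf G$ is invertible. Hence $L_\sigma\to L_0=\varphi(F(\omega);\mathsf G)>0$.

If $\theta_0>0$, the functions $L_\sigma$ are uniformly bounded. Otherwise, Lemma 4.3 with $\sigma=\gamma=0$ and Lemma 3.2(i) with $g<\lambda'<\lambda$ give

$$\int_V\mathsf E\Big\{W^m\sup_{t>0}\varphi\big(y(\omega);\mathsf G+t^2\mathsf I\big)\Big\}d\omega\le C\,\mathsf E\{W^m\theta_N^{-g/2}\}<\infty .$$

By (9), $\sup_{\sigma\le1}L_\sigma$ is integrable for almost every $\omega$. Dominated convergence gives $L_\sigma\to L_0$ in $L^1$, which is the first claim.

Given $\Theta$, the posterior of $X(f)$ is Gaussian. Its mean converges, and its variance tends to

$$\min_{\xi\in\mathbb R^m}\int_\Omega(f-\xi^{\mathsf T}a)^2\,d\Theta .$$

Since $\Theta$ has full support, this is positive unless $f=\xi^{\mathsf T}a$ for some $\xi$. The limit is then a mixture of nondegenerate Gaussian laws.

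*(c)* Here $\lambda=g$. Intersect the event $D_\varepsilon$ of Lemma 3.2(iv) with the event $\sum_{i=k+1}^{k+m}a(s_i)a(s_i)^{\mathsf T}\succeq c\mathsf I$, which is independent of it and has positive probability for small $c$. For dyadic $\varepsilon\ge\sigma$ these events are disjoint. By (10), each sufficiently small $\varepsilon$ contributes at least a constant, so

$$Z_\sigma\ge c\log(1/\sigma).$$

Given $\Theta$ and the data, $(w_i)$ is Gaussian, with covariance at most the identity and mean of norm at most $\sqrt Q$. The conditional expectation of $|R(f)|$ is therefore at most $\|f\|_\infty\sqrt{T_k}(1+\sqrt Q)$. By (9), the posterior expectation of $\min(1,|R(f)|)$ is at most $C(1+K(\omega))/Z_\sigma$, where

$$K(\omega)=\mathsf E\Big\{\min(1,\sqrt{T_k})\,W^m\sup_{t>0}\varphi\big(y(\omega);\mathsf G+t^2\mathsf I\big)\Big\}.$$

Lemma 4.3 with $\gamma=\gamma_0$ gives

$$\int_VK\,d\omega\le C\,\mathsf E\Big\{\Big[\min(1,\sqrt{T_k})\,\theta_{k+1}^{-\gamma/2}\Big]\Big[W^m\theta_N^{(\gamma-\lambda)/2}\Big]\Big\}.$$

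The first bracket has moments of all orders. Indeed, where $\varepsilon/2<\sqrt{\theta_{k+1}}\le\varepsilon\le1$, it is at most $2/\varepsilon$, and by Lemma 3.2(ii) with $\delta=1$ it is at most $2$ outside an event of probability $\mathcal O(\varepsilon^\infty)$. By Lemma 3.2(i), the second bracket belongs to $L^q$ for some $q>1$.

Hölder's inequality shows that $K(\omega)<\infty$ almost everywhere. Hence $R(f)\to0$ in posterior probability for every $f$, and in particular $\mathsf AR\to0$. As in (a), $b_\sigma-\mathsf AX\to0$, and (7) completes the proof. □

## 6. The limiting shape of the posterior

For generalized gamma noise above the threshold, the loss $\sigma^{-\delta}$ can be removed. Define a $\sigma$-finite measure $\mathcal M_\lambda$ on configurations $(\theta_i,w_i,s_i)_{i\ge1}$ as follows. Its restriction to $\{\theta_1\le t^2\}$ is $t^\lambda$ times the law of a Poisson process of intensity $\frac\lambda2\,d\theta/\theta$ on $(0,t^2]$, with marks $w_i,s_i$ as before. These restrictions are consistent, since the probability of no point in $(t'^2,t^2]$ is $(t'/t)^\lambda$.

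Let $\mathcal L_\lambda$ be the image of $\mathcal M_\lambda$ under the map to $\sum_i\sqrt{\theta_i}w_i\delta_{s_i}$, which is a finite signed measure almost everywhere. This is a conditionally Gaussian version of the infinite dimensional Lebesgue measure of [21].

**Theorem 6.1.** *In the setting of Theorem 5.1, let the prior be generalized gamma noise with $m>\kappa+\lambda$. Put $\mathsf J=F'(\omega)$, and label the spikes of $\omega_X$ so that it is closest to $\omega$. For almost every identifiable $\omega$ and every $e$, the posterior law of*

$$(h,\widetilde R)=\sigma^{-1}(\omega_X-\omega,\ R)$$

*converges in total variation to the probability measure proportional to*

$$\exp\Big(-\frac12\big\|e-\mathsf Jh-\mathsf A\widetilde R\big\|^2\Big)\,dh\,\mathcal L_\lambda(d\widetilde R).\tag{12}$$

*In particular, the error in the spike parameters and the total variation norm of $R$ are of order $\sigma$, and the limit does not depend on $r$ or $\vartheta$.*

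*Proof:* Let $t=\sigma^{3/4}$, and consider the event

$$\{\theta_{k+1}\le t^2<\theta_k,\ \|\omega_X-\omega\|\le t\}.$$

Its posterior probability tends to one. This follows from Theorem 5.1(a), because $\theta_k\le t^2$ and $\|\omega_X-\omega\|\le t$ would require $|w_k|\ge c/t$, which has prior probability $\mathcal O(\sigma^\infty)$.

The points above and below $t^2$ are independent under the prior. Each spike above $t^2$ has amplitude density proportional to

$$q_t(\alpha)=\int_{t^2}^\infty\varphi(\alpha;\theta)\,\nu(d\theta),$$

which converges to a positive continuous function, locally uniformly on $\alpha\ne0$. The process below $t^2$ has density proportional to $\exp(-\sum_i(\theta_i/\vartheta)^r)$ relative to the Poisson process of intensity $\frac\lambda2\,d\theta/\theta$.

Write the small variances as $\sigma^2\widetilde\theta_i$, and let $h_1,\dots,h_k$ be the amplitude components of $h$. On the event above, the prior density relative to $dh\,\mathcal M_\lambda$ is proportional to

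$$1_{\{\|h\|\le t/\sigma,\ \widetilde\theta_1\le t^2/\sigma^2\}}\ \prod_{i=1}^kq_t(\alpha_i+\sigma h_i)\ \exp\Big(-\sigma^{2r}\sum_i(\widetilde\theta_i/\vartheta)^r\Big).$$

This is bounded and converges almost everywhere to a positive constant. On the same event,

$$\sigma^{-1}(b_\sigma-\mathsf AX)=e-\mathsf Jh-\mathsf A\widetilde R+\mathcal O(\sigma^{1/2})$$

uniformly. The theorem follows by dominated convergence once we show that $\exp(-\|\mathsf Jh+\mathsf A\widetilde R\|^2/4)$ is integrable.

Let the rows of $\mathsf S\in\mathbb R^{g\times m}$ be an orthonormal basis of the orthogonal complement of the range of $\mathsf J$. Integration over $h$ leaves a multiple of $\exp(-\|\mathsf{SA}\widetilde R\|^2/4)$. Its average over the $w_i$ is a multiple of $\varphi(0;\mathsf S\widetilde{\mathsf G}\mathsf S^{\mathsf T}+2\mathsf I)$, where $\widetilde{\mathsf G}$ is formed from the $\widetilde\theta_i$.

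The kernel $\mathsf Sa$ has $g$ linearly independent analytic components. Apply Lemma 4.3 to it, with $k=0$, $M=\{0\}$, $\sigma=1$ and a small $\gamma>0$ satisfying $\lambda+\gamma<g$. The average over all marks is at most

$$C\big(1+\widetilde\theta_N^{1/2}\big)^{\gamma-g}\,\widetilde\theta_1^{-\gamma/2}.$$

The set $\{\widetilde\theta_1\le1\}$ has $\mathcal M_\lambda$-mass one. For $0\le i\le l$, the Poisson formula gives

$$\mathcal M_\lambda\{\widetilde\theta_1\le4^l,\ \widetilde\theta_N\le4^i\}\le C(1+l)^N2^{i\lambda}.$$

The integral is therefore bounded by

$$C+C\sum_{l\ge1}(1+l)^N2^{-\gamma l}\sum_{i=0}^l2^{i(\lambda+\gamma-g)}<\infty .\qquad\square$$

## 7. Examples

### 7.1. Deconvolution in one dimension

Let $a_l(s)=\exp(-(s-t_l)^2/2v^2)$, with any width $v>0$ and distinct points $t_1,\dots,t_m$. A nontrivial combination of these functions has at most $m-1$ zeros. Hence every source with distinct positions and nonzero amplitudes is identifiable when $m\ge2k$.

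The same holds for interior jumps of a piecewise constant signal vanishing at the origin. Its kernel is $\int_s^1a_l(t)\,dt$, and by Rolle's theorem a nontrivial combination has at most $m-1$ zeros in $[0,1)$.

For $m>2k$ and almost every source with $k$ spikes or jumps, Theorem 5.1 gives the following.

| Hyperprior on $n$ cells | Limit | The posterior concentrates |
|---|---|---|
| $r>0$, $r\beta_n\ge3/2$ | white noise | for no $m$ |
| $r<0$, deterministic $\vartheta_n$ | white or stable noise | for no $m$ |
| horseshoe, half-Cauchy global scale | type II | if and only if $m\ge3k+1$ |
| $r>0$, $\beta_n=\lambda/(2rn)$, fixed $\vartheta$ | generalized gamma noise | if and only if $m\ge2k+\lambda$ |

The second row includes the one-dimensional Cauchy difference prior [15]. With $\lambda\le1$, the last row needs only $2k+1$ data, and the prior does not depend on $k$.

### 7.2. Moments in several dimensions

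Let the components of $a$ be the $m=\binom{d+q}d$ monomials of degree at most $q$, where $q\ge3$. By the uniqueness theorem for Waring decompositions in [8], almost every source is identifiable when $k(d+1)<m$, except possibly for $(q,d,k)=(6,2,9)$, $(4,3,8)$ and $(3,5,9)$. Outside these cases, generalized gamma noise with $\lambda\le1$ recovers almost every source with fewer than $m$ real parameters.

### 7.3. The posterior can succeed where its convex MAP estimate fails

Let $r=1$, and take two nearby spikes with amplitudes close to $1$ and $-1$. Then $F(\omega)$ is small. Since the vectors $a(s)$ span $\mathbb R^m$, some measure $x'$ of total variation norm at most one has the same data.

The penalty in Theorem 2.1 satisfies $\mathcal P(x)\le\sqrt2\|x\|$, with equality for finite sums of spikes. With exact data, every minimizer therefore has $\mathcal P\le\sqrt2$, while $\mathcal P(x_\omega)$ is close to $2\sqrt2$. By lower semicontinuity, the MAP estimates cannot converge to $x_\omega$ as $\sigma\to0$. This happens on an open set of sources. In Example 7.1 with $m\ge5$ and $\lambda\le1$, the posterior of the same model recovers almost all of them.

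## 8. Conclusions

The hierarchical model of [2] with independent components has an infinite dimensional version in which sparsity has a precise meaning: finitely many data suffice for the posterior to concentrate on a finite sum of spikes. Among generalized gamma hyperpriors with deterministic parameters and fixed $r$, this requires $r>0$ and a shape parameter of order $1/n$. The number $\lambda=2nr\beta_n$ then measures how many data are needed beyond the number of source parameters. The exponent $r$, which governs the convexity of the MAP problem, affects neither the threshold nor the limit (12).

The results are asymptotic, with the mesh refined before the noise is reduced. They require an analytic kernel and exclude a null set of sources, and the constants depend on the source. We have not addressed the cost of sampling the posterior. Priors on gradients in two or more dimensions, whose increments are not independent, are also outside this analysis.
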